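# TESTING SETS OF SIMILAR-PERFORMING ACTIONS IN FINITE-HORIZON MARKOV DECISION PROCESS MODELS AT NEARLY THE SIMULATION COST OF POLICY EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sets of actions that perform like a policy of interest give decision makers flexibility, but small differences can accumulate over repeated choices. This paper determines, up to a subpolynomial factor, how much simulation is needed to test for such accumulation. The model has $S$ states, $A$ actions, $T$ epochs, unknown time-varying dynamics, and nonnegative rewards totaling at most $T$. For a tolerance $\varepsilon\le1$, a new test rejects if some way of choosing from the sets differs from the policy of interest by more than $\varepsilon$. It accepts if each action in the sets differs from that policy by at most $\varepsilon/T^{1+o(1)}$. Each guarantee holds with probability at least $1-\alpha$, and the expected number of simulator calls is $SAT^{3+o(1)}/\varepsilon^2$, provided that $\ln(SA/\alpha)=T^{o(1)}$. Both exponents are optimal. By comparison, learning a near-optimal policy takes order $SAT^4/\varepsilon^2$ calls. When $S\ge T+2$, so does every test that simulates all actions and epochs equally, up to a logarithmic factor.

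## 1 INTRODUCTION

Markov decision process (MDP) models are often used to advise people who keep the final say over each decision. A physician, for instance, may start from a clinical guideline and depart from it for reasons that the model omits. It is then useful to report a set of actions that perform about as well as the guideline. Marrero (2022) obtained such sets by simulating a policy of interest, called the control, and comparing each alternative with it. The comparisons are two-sided, and their null hypothesis is that the actions perform equally well.

Each of these comparisons concerns one departure from the control. As Song and Marrero (2026) observe, they leave the effect of repeated departures unresolved. The standard remedy is to solve for the best and worst policies that choose from the sets, but this raises the cost of simulation. Estimating all the action values of a fixed policy to within $\varepsilon$ takes about $SAT^3/\varepsilon^2$ simulator calls. The minimax cost of optimizing a time-varying model is about $SAT^4/\varepsilon^2$ (Yin et al. 2021; Li et al. 2024). The extra factor arises because simulation errors average out along a fixed policy, whereas an optimizer can collect an error of the same sign at every epoch. This paper shows that a hypothesis test can cover every policy in the sets and still avoid almost all of this factor.

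Earlier work on sets of actions has concentrated on constructing them. Fard and Pineau (2011) and Tang et al. (2020) bound the loss of the least favorable choices, and Song and Marrero (2026) do so across a given family of models. In the literature on testing, Ariu et al. (2026) decide whether the value of a single policy exceeds a threshold. Kong et al. (2020) and Bastani et al. (2026) identify single-stage settings in which assessing the best policy is easier than finding it. The saving obtained here is in the planning horizon, and it requires no structure in the transitions. I am not aware of an earlier test for this problem that improves on the exponent 4.

Several ingredients come from other areas. The allocation of replications is the recursive precision sampling of Andoni et al. (2010, 2011), which is related to randomized multilevel simulation (Rhee and Glynn 2015). The test averages the optimizers of randomly perturbed objectives. This adapts the Steiner point method for chasing convex bodies (Bubeck et al. 2020; Sellke 2020), an area in which regularized selections are also used. The preliminary stage relies on the total variance argument of Azar et al. (2013) and on recentering, as in Sidford et al. (2018). The new step is a way to pass a confidence region from a time window to its subwindows without counting the same error once in each subwindow.

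### 1.1 Contributions

The results assume nonnegative rewards totaling at most $T$ and a tolerance $\varepsilon\le1$. The notation $T^{o(1)}$ assumes that $\ln(SA/\alpha)=T^{o(1)}$. Section 4 gives bounds for all parameter values.

1. **A finite-sample test that covers every way of using the sets.** With error probability at most $\alpha$, it distinguishes sets whose actions are each within $\varepsilon/T^{1+o(1)}$ of the control from sets that permit a cumulative difference above $\varepsilon$. Its expected cost is $SAT^{3+o(1)}/\varepsilon^2$ calls (Theorem 1).
2. **Lower bounds.** Every such test needs order $SAT^3/\varepsilon^2$ calls. With equal replications and $S\ge T+2$, it needs order $SAT^4/(\varepsilon^2\ln T)$ calls, whatever statistic it uses (Theorem 2).
3. **Certification in the presence of ties.** Suppose each action is either within $\varepsilon/T^{1+o(1)}$ of the control or more than $2\varepsilon$ away from it. The sets can then be constructed and certified at the lower cost. The certificate remains reliable when this condition fails, although it may not be issued (Corollary 1).

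### 1.2 Organization of the Paper

Section 2 formulates the testing problem. Section 3 describes a preliminary policy evaluation stage, and Section 4 presents the test and its guarantees. Section 5 gives the lower bounds, and Section 6 discusses limitations and open questions. All proofs are in Appendix A.

## 2 OVERVIEW AND BACKGROUND

The test first evaluates the control and obtains a rough estimate of the transitions. It then divides the horizon into nested time windows and simulates a few randomly chosen windows very precisely. Within each window, it checks whether the new observations agree with estimates inherited from the enclosing window. If all actions perform alike, any policy can be used to estimate the value of the control. The test uses this freedom to choose policies whose errors nearly cancel in the comparisons.

### 2.1 Markov Decision Process Models

The paper uses the following notation:

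- $t\in\{1,\dots,T\}$: decision epoch, with $T\ge2$. All values are zero at time $T+1$.
- $x=(t,s)$: a *node*, where $s$ is one of $S$ states.
- $e=(x,a)$: a *pair*, where $a$ is one of $A$ actions. There are $n:=SAT$ pairs.
- $(r,X')$: the reward and next node returned by one simulator call at $e$. Calls use fresh, independent, unobserved randomness.
- $P_e$: the unknown distribution of $X'$. For a function $f$ of the nodes, $P_ef:=\mathbb E f(X')$.
- $\pi$: the control, a deterministic Markov policy.
- $V^\sigma(x)$: the expected total reward of a policy $\sigma$ from $x$. The action values of the control are $Q^\pi(e):=\mathbb Er+P_eV^\pi$.

Rewards are nonnegative, and their total along any trajectory is at most $T$. This includes rewards in $[0,1]$. A terminal reward can be added to the last epoch, and discounting can be represented by a probability of termination.

### 2.2 Multiple Comparisons with a Control

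The effect of a single departure from the control is $D(e):=Q^\pi(e)-V^\pi(x)$ for $e=(x,a)$. If $e_t$ denotes the pair used at epoch $t$, a telescoping sum gives

$$V^\sigma(x)-V^\pi(x)=\mathbb E^\sigma_x\sum_t D(e_t). \tag{1}$$

Hence, comparisons made one at a time generally need accuracy $\varepsilon/T$ to guarantee a cumulative difference of at most $\varepsilon$.

### 2.3 Sets of Similar-Performing Actions

Let $\Pi(x)$ be a set of actions that contains $\pi(x)$. The sets may come from expert opinion or from an earlier, independent simulation. A *selection* is a policy that uses only actions in these sets. It may be randomized and may depend on the history. Unless stated otherwise, only pairs allowed by $\Pi$ are considered.

**Definition 1** The sets $\Pi$ are *$\varepsilon$-similar* if $|V^\sigma(x)-V^\pi(x)|\le\varepsilon$ for every selection $\sigma$ and node $x$.

**Definition 2** Known numbers $m(e)\ge0$ are *margins of total size $\eta$* if $\mathbb E_x^\sigma\sum_t m(e_t)\le\eta$ for every selection $\sigma$ and node $x$.

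The main example is the uniform margin $m(e)=\eta/T$. Given margins of total size $\eta\le\varepsilon$, the hypotheses are

$$H_0:\ |D(e)|\le m(e)\text{ for all }e,\qquad\qquad H_1:\ \Pi\text{ is not }\varepsilon\text{-similar}.$$

They are disjoint by (1). A test is *$\alpha$-correct* if it accepts with probability at least $1-\alpha$ under $H_0$ and rejects with probability at least $1-\alpha$ under $H_1$. Acceptance therefore certifies $\varepsilon$-similarity. Either answer is permitted for a model that satisfies neither hypothesis.

Fix $\varepsilon\in(0,1]$, $\alpha\in(0,1)$, and an integer $d\ge1$. The test uses the constants

$$B:=\lceil T^{1/d}\rceil,\quad L:=10d\ln(2n/\alpha),\quad \delta:=\exp(-L),\quad \Lambda:=150B^2(16L^2)^d,\quad \eta:=\varepsilon/\Lambda. \tag{2}$$

Note that $2\le B\le T$ and $L\ge4$. Below, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm.

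## 3 SIMULATION-BASED POLICY EVALUATION

The preliminary stage has three steps, each with fresh observations. Let $N_0:=\lceil LT^2/\eta^2\rceil$ and $N':=\lceil128LT^2\rceil$.

First, run the simulation-based policy evaluation (SBPE) algorithm of Marrero (2022) with $N_0$ calls per pair. Working backward in time, it sets $\tilde Q(e)$ to the sample mean of $r+\tilde V(X')$ and sets $\tilde V(x):=\tilde Q(x,\pi(x))$. Each later observation at $e=(x,a)$ is recentered as

$$Y(e):=r+\tilde V(X')-\tilde V(x).$$

Write $\theta(e):=\mathbb EY(e)$ and $\varphi:=V^\pi-\tilde V$.

Second, draw $N'$ independent copies of $(Y(e)-Y'(e))^2/2$, where $Y'(e)$ is an independent copy of $Y(e)$. Let $\hat v(e)$ be $T$ plus twice their average, and define

$$w(e):=m(e)+\eta/T+\eta\,\hat v(e)/T^2.$$

The variable $Y(e)$ lies in an interval of length $2T$, so $\hat v(e)\le5T^2$. Since $m(e)\le\eta$, it follows that $\eta/T\le w(e)\le7\eta$.

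Third, let $\hat P_e$ be the empirical distribution of the next node in $N'$ further calls. Expectations under these transitions are written $\hat{\mathbb E}$. For a scalar or vector function $u$ of the nodes, define

$$\nabla u(e):=\hat P_eu-u(x),\qquad e=(x,a).$$

The sample size $N'$ may be much smaller than $S$, so $\hat P_e$ need not be close to $P_e$. The following properties are all that the test needs.

**Proposition 1** With probability at least $1-\alpha/4$, the following statements hold.

(a) For all $x$ and $e$, $|\varphi(x)|\le\eta$ and $\operatorname{Var}Y(e)\le\hat v(e)$.

(b) Under $H_0$, $|\theta(e)+\nabla\varphi(e)|\le m(e)+\eta/T$ for all $e$.

(c) Under $H_1$, there are a node $o$ and a deterministic Markov selection $\sigma$ such that

$$\Big|\hat{\mathbb E}^\sigma_o\sum_t\theta(e_t)\Big|\ge\varepsilon/2\qquad\text{and}\qquad\hat{\mathbb E}^\sigma_o\sum_tw(e_t)\le20\eta.$$

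## 4 MULTISCALE COMPARISONS WITH A CONTROL

After the preliminary stage, the test runs $\lceil\log_2(4/\alpha)\rceil$ independent rounds. It accepts if no round rejects. One round proceeds as follows.

**Allocation.** For $k=0,\dots,d$, the windows of level $k$ are the nonempty sets

$$\{iB^k+1,\dots,(i+1)B^k\}\cap\{1,\dots,T\},\qquad i=0,1,\dots.$$

They form a tree whose root is the whole horizon and whose leaves are single epochs. The root receives $N_0$ replications. Every other window $W$ receives $N_W$ replications, equal to its parent's number multiplied by $\min\{B,\lceil1/U_W\rceil\}$. Here the $U_W$ are independent and uniform on $(0,1)$.

For each window $W$, simulate every pair in $W$ afresh $N_W$ times. Let $\hat\theta_W(e)$ be the sample mean of $Y(e)$, and set

$$\tau_W:=\frac{LT^2}{\eta N_W}\le\eta.$$

**Subproblems.** A subproblem has a window $W$ and an *origin* $o$, which is a node whose epoch is in $W$. It covers the epochs from that of $o$ to the end of $W$. Its *exit nodes* are the nodes at the time immediately after $W$, and its *boundary* consists of $o$ and the exit nodes.

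A subproblem carries an estimate $J(z)$ and a radius $\rho(z)\ge0$ at each boundary node. It also carries a vector $u(x)$ at each covered node and each exit node. These describe a confidence region for $\varphi$. The subproblem is *valid* if some vector $\xi$ with $|\xi|\le1$ satisfies

$$|J(z)-\varphi(z)-\langle\xi,u(z)\rangle|\le\rho(z)\quad\text{for all boundary nodes }z. \tag{3}$$

The region is thus the sum of an ellipsoid and a box. The round starts one subproblem in the root window for every origin $o$. It has $J=0$, $u=0$, $\rho(o)=\eta$, and $\rho=0$ at the exit nodes.

**Comparisons.** Within a subproblem, a *flow* from $x$ is a vector $\mu$ that lists the probability with which some selection, started at $x$ under $\hat P$, uses each pair before the exit. The flows from $x$ form a polytope $\mathcal F_x$. Each flow determines, linearly, a distribution $q$ on the exit nodes. From an exit node, $\mu=0$ and $q$ is the point mass at that node. Telescoping gives

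$$\sum_e\mu(e)\nabla u(e)=\sum_yq(y)u(y)-u(x). \tag{4}$$

To *check* a flow $\mu\in\mathcal F_o$ is to reject unless

$$\big|\langle\mu,\hat\theta_W\rangle+\langle q,J\rangle-J(o)\big|\le\langle\mu,|\nabla u|+w\rangle+\langle q,\rho\rangle+\rho(o)+\tau_W. \tag{5}$$

A subproblem of level 0 checks the one-step flow of each action in $\Pi(o)$. A subproblem of higher level checks a single reference flow and then passes to its subwindows.

**Reference flows.** In a subproblem of level at least 1, define

$$b(e):=|\nabla u(e)|+B^2w(e),\qquad \psi(p):=-(p+\delta)\ln(1+p/\delta),\qquad \Psi(q):=B\sum_y\rho(y)\psi(q(y)),$$

where $y$ ranges over the exit nodes. Let $g$ be a standard Gaussian vector with the dimension of $u$. For every node $x$ of the subproblem, consider the concave maximization problem

$$h_x(g):=\max_{\mu\in\mathcal F_x}\Big\{\sum_e\mu(e)\big[\langle g,\nabla u(e)\rangle-Lb(e)\big]+\Psi(q)\Big\}. \tag{6}$$

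Let $\mu_x^g$ be its maximizer of least norm, with exit distribution $q_x^g$. The reference flow from $x$ is $\mu_x:=\mathbb E_g\mu_x^g$, and its exit distribution is $q_x:=\mathbb E_gq_x^g$. The subproblem checks $\mu_o$ and computes

$$\bar J(x):=\langle\mu_x,\hat\theta_W\rangle+\langle q_x,J\rangle,\qquad \bar u(x):=\sum_yq_x(y)u(y).$$

**Passing to subwindows.** The subwindow containing the epoch of $o$ receives one child subproblem, with origin $o$. Each later subwindow receives one child for every node at its first epoch. For a child with origin $o'$, define on the parent's exit nodes

$$p(y):=2q_{o'}(y)+\delta,\qquad M:=\langle p,\rho\rangle.$$

For $z$ on the child's boundary, let $\tilde u(z)$ be the vector with coordinates

$$\tilde u(z)_y:=\sqrt{M\rho(y)/p(y)}\;\min\{q_z(y),p(y)\},$$

and let $\tilde u=0$ at the other nodes. Note that $|\tilde u(z)|\le M$. The child carries

$$J':=\bar J,\qquad u':=\sqrt2\,(\bar u,\tilde u),\qquad \rho'(z):=\langle\mu_z,w\rangle+\tau_W+\langle(q_z-p)_+,\rho\rangle. \tag{7}$$

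This completes the description of a round.

The design of (6) addresses the main difficulty. With arbitrary reference flows, each of the $B$ subwindows could inherit the whole error of its parent, which would lose a factor of $B^d\ge T$ over all levels. The Gaussian term makes $\bar u$ change slowly along every selection, so the error in the ellipsoid is shared among the subwindows. The entropy term $\Psi$ keeps most of $q_z$ below $p$, so most of the error in the box can be moved into the ellipsoid. The total uncertainty then grows by a factor of only $O(L^2)$ per level.

### 4.1 Analysis of the Multiscale Test

Call a round *accurate* if every reference flow and every checked flow $\mu$, in every subproblem with window $W$, satisfies

$$|\langle\mu,\hat\theta_W-\theta\rangle|\le\frac{\eta}{T^2}\langle\mu,\hat v\rangle+\tau_W. \tag{8}$$

The next two propositions are conditional on a preliminary stage for which the conclusions of Proposition 1 hold. The first controls false rejections.

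**Proposition 2** With probability at least $1-\alpha/4$, all rounds are accurate. Under $H_0$, an accurate round does not reject.

The second shows that a cumulative difference is detected wherever in the model it arises.

**Proposition 3** Under $H_1$, the probability that a given round is accurate and does not reject is at most $1/2$.

Together, these propositions give the main result.

**Theorem 1** Suppose that rewards are nonnegative and total at most $T$, and that $\varepsilon\in(0,1]$. Let $d\ge1$ be an integer and define $\Lambda$ by (2). For any sets $\Pi$ containing the control and any margins of total size $\varepsilon/\Lambda$, the multiscale test is $\alpha$-correct. Its expected number of simulator calls is

$$O\!\left(\frac{SAT^3}{\varepsilon^2}\,\Lambda^4\right),$$

with an absolute implied constant. If $\lambda:=\ln\ln(8n/\alpha)$ and $d=\lceil\sqrt{(\ln T)/\lambda}\,\rceil$, then

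$$\Lambda=\exp\!\big(O(\sqrt{\lambda\ln T}+\lambda)\big).$$

In particular, when $\ln(SA/\alpha)=T^{o(1)}$, the test allows the uniform margin $\varepsilon/T^{1+o(1)}$ and uses $SAT^{3+o(1)}/\varepsilon^2$ calls in expectation.

The test can follow a screening step that constructs the sets. Run SBPE on all $n$ pairs with $N_0$ calls each, and let $\tilde D(x,a):=\tilde Q(x,a)-\tilde V(x)$. Set $\Pi(x):=\{a:|\tilde D(x,a)|\le3\varepsilon/2\}$, and apply the test with uniform margins and fresh observations.

**Corollary 1** Under the assumptions of Theorem 1, this procedure obeys the same cost bound. With probability at least $1-2\alpha$, all of the following statements hold.

(a) The sets contain every action with $|D(e)|\le\varepsilon$.

(b) If the test accepts, the sets are $\varepsilon$-similar. If, in addition, every excluded action has $\tilde D(e)<0$, then the control is within $\varepsilon$ of optimal at every node of the unrestricted model.

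(c) The test accepts if no pair of the unrestricted model has $\varepsilon/(\Lambda T)<|D(e)|\le2\varepsilon$.

## 5 LOWER BOUNDS

A uniform margin cannot exceed $\varepsilon/T$. Otherwise, a model with one state and a second action that loses slightly more than $\varepsilon/T$ at every epoch would satisfy both hypotheses. The next result shows that the cost in Theorem 1 is also nearly optimal, and that equal allocation cannot attain it.

**Theorem 2** Let $T\ge40$, $A\ge2$, $\varepsilon\in(0,1]$, and $\alpha\le1/4$, and let $\Pi$ contain all actions. Consider a test that is $\alpha$-correct with zero margins for all models with rewards in $[0,1]$. There is an absolute constant $c>0$ for which the following statements hold.

(a) If $S\ge3$, the test makes at least $c\,SAT^3\ln(1/\alpha)/\varepsilon^2$ calls in expectation on some model, even if it allocates calls adaptively.

(b) If $S\ge T+2$ and the test makes the same fixed number $N$ of calls at every pair, then its total number of calls is at least $c\,SAT^4/(\varepsilon^2\ln T)$.

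Part (b) applies to every statistic of equally replicated, independent observations. No choice of batches or critical values can remove the additional factor.

## 6 CONCLUSIONS

This paper showed that the hypothesis of nearly equal actions can be tested against every cumulative departure from a control at almost the cost of estimating the control's action values. For tolerances $\varepsilon\le1$, the optimal exponent of the horizon is 3, compared with 4 for policy optimization. This gives a quantitative reason to treat sets of actions through hypothesis testing, as proposed by Marrero (2022).

The results have limitations. They count simulator calls and make no claim about running time. A round visits up to $2n^{d+1}$ subproblems, and the reference flows are defined by exact Gaussian averages. The constants are too large to imply a saving over short horizons. The test may also reject $\varepsilon$-similar sets that contain actions outside the margins.

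Three questions remain open. The first is whether $\Lambda$ can be replaced by a power of a logarithm. The second is whether the saving persists if $H_0$ only requires the sets to be $(\varepsilon/\Lambda)$-similar, without margins specified in advance. The third is the cost of the one-sided problem, in which alternatives may be worse than the control by arbitrary amounts. The proof given here uses both sides of $H_0$, because it evaluates the control through other policies.

## A PROOF OF ANALYTICAL RESULTS

### A.1 The Preliminary Stage

*Proof of Proposition 1.* The first step is the bound

$$\mathbb P\big(|\tilde Q(e)-Q^\pi(e)|>\eta\big)\le2\exp(-2N_0\eta^2/T^2)\le2\delta. \tag{9}$$

It follows from the averaging argument of Hoeffding (1963); see also Kalyanakrishnan et al. (2025). Fix an ordering of the $N_0$ observations at each pair. The $i$th observations at all pairs define a deterministic model, in which using $e$ and then following $\pi$ gives a return in $[0,T]$. A trajectory meets each pair at most once, so these $N_0$ returns are independent with mean $Q^\pi(e)$. Averaging their sample mean over all orderings gives $\tilde Q(e)$. By Jensen's inequality, Hoeffding's bound on the moment generating function of the sample mean also holds for $\tilde Q(e)$. This proves (9).

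Condition on $\tilde V$, and let $v:=\operatorname{Var}Y(e)$. The variable $(Y-Y')^2/2$ lies in $[0,2T^2]$ and has mean $v$, so its variance is at most $2T^2v$. By Bernstein's inequality, its sample mean is within $(v+T)/2$ of $v$, except with probability at most $2\exp(-N'/(20T))\le2\delta$. In that case,

$$v\le\hat v(e)\le3v+2T. \tag{10}$$

For a function $f$ chosen independently of $\hat P$, with $|f|\le K$ at the time after $e$, Hoeffding's inequality gives

$$|\hat P_ef-P_ef|\le K/(8T), \tag{11}$$

except with probability at most $2\delta$. This bound is used below for at most four functions. The total probability of failure is therefore at most $12n\delta\le\alpha/4$. Assume that no failure occurs.

Part (a) follows from (9) and (10). Part (b) follows from (11) and the identity

$$\theta(e)+\nabla\varphi(e)=D(e)+(\hat P_e-P_e)\varphi.$$

For part (c), the largest and smallest values over all selections are attained by deterministic Markov selections. Under $H_1$, one of these, say $\sigma$, has $|V^\sigma(o)-V^\pi(o)|>\varepsilon$ at some node $o$. Choose such a node at the latest possible epoch.

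If $f=0$ at time $T+1$ and $f(x)=c(e)+P_ef$ for all $e=(x,\sigma(x))$, telescoping gives

$$\hat{\mathbb E}^\sigma_o\sum_tc(e_t)=f(o)+\hat{\mathbb E}^\sigma_o\sum_t(\hat P_{e_t}-P_{e_t})f. \tag{12}$$

By (11), the last term is at most $K/8$ in absolute value if $|f|\le K$ after the epoch of $o$.

Apply (12) first with $c=\theta$ and $f=V^\sigma-\tilde V$. Here $|f(o)|>\varepsilon-\eta$, and $|f|\le2\varepsilon$ at later epochs. The left side is therefore at least $\varepsilon-\eta-\varepsilon/4\ge\varepsilon/2$ in absolute value.

Next, take $c=m$. Then $0\le f\le\eta$, so $\hat{\mathbb E}^\sigma_o\sum_tm(e_t)\le2\eta$.

Finally, take $c(e)=\operatorname{Var}(r+V^\sigma(X'))$. By the law of total variance, $f$ is the variance of the total reward under $\sigma$, which is at most $T^2/4$. Hence $\hat{\mathbb E}^\sigma_o\sum_tc(e_t)\le T^2/2$. Since $|V^\sigma-\tilde V|\le2$ after the epoch of $o$, each of these pairs has $\operatorname{Var}Y(e)\le2c(e)+8$. By (10) and $T\ge2$,

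$$\hat{\mathbb E}^\sigma_o\sum_t\hat v(e_t)\le3(T^2+8T)+2T^2\le17T^2.$$

Thus $\hat{\mathbb E}^\sigma_o\sum_tw(e_t)\le2\eta+\eta+17\eta=20\eta$. □

### A.2 False Rejections

*Proof of Proposition 2.* Condition on the allocations of all rounds. The vectors $u$, the radii $\rho$, and the flows depend only on the preliminary stage and the allocations. In particular, they do not depend on any $\hat\theta_W$.

Let $\kappa:=\eta/T^2$. Since $0\le\mu(e)\le1$ and $\kappa|Y(e)-\theta(e)|\le1$, the inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ gives

$$\mathbb E\exp\big(\pm\kappa N_W\langle\mu,\hat\theta_W-\theta\rangle\big)\le\exp\big(\kappa^2N_W\langle\mu,\hat v\rangle\big).$$

By Markov's inequality, (8) fails with probability at most $2\delta$.

A round starts at most $n$ subproblems, and each subproblem has at most $BS\le n$ children. There are thus at most $2n^{d+1}$ subproblems per round, each with at most $n$ nonzero flows. The number of rounds is at most $3/\alpha$. The probability that (8) fails anywhere is at most $12n^{d+2}\delta/\alpha\le\alpha/4$.

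Now assume $H_0$ and consider an accurate round. Combining (8), Proposition 1(b), and (4) applied to $\varphi$ shows that each flow $\mu\in\mathcal F_z$ used in the round satisfies

$$|\langle\mu,\hat\theta_W\rangle+\langle q,\varphi\rangle-\varphi(z)|\le\langle\mu,w\rangle+\tau_W. \tag{13}$$

In a valid subproblem, (3) and (4) imply

$$\big|\langle q,J-\varphi\rangle-(J(o)-\varphi(o))\big|\le\langle\mu,|\nabla u|\rangle+\langle q,\rho\rangle+\rho(o)$$

for every $\mu\in\mathcal F_o$. Adding (13) gives (5), so a valid subproblem does not reject.

The initial subproblems are valid by Proposition 1(a). It remains to show that each child of a valid subproblem is valid. At the parent's exit nodes, write

$$J(y)-\varphi(y)=\langle\xi,u(y)\rangle+c(y)\rho(y),\qquad |c(y)|\le1.$$

Define $\tilde\xi_y:=c(y)\sqrt{\rho(y)p(y)/M}$, or $\tilde\xi:=0$ if $M=0$. Then $|\tilde\xi|\le1$. Since $q_z=\min\{q_z,p\}+(q_z-p)_+$, every node $z$ on the child's boundary satisfies

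$$\langle q_z,J-\varphi\rangle=\langle\xi,\bar u(z)\rangle+\langle\tilde\xi,\tilde u(z)\rangle+\sum_y(q_z(y)-p(y))_+\,c(y)\rho(y).$$

By (13), $\bar J(z)-\varphi(z)$ differs from the left side by at most $\langle\mu_z,w\rangle+\tau_W$. The child therefore satisfies (3) with the vector $(\xi,\tilde\xi)/\sqrt2$. □

### A.3 Power

Fix a deterministic Markov selection $\sigma$. Define the *gain* and the *budget* of a subproblem by

$$G:=\hat{\mathbb E}^\sigma_o\Big[\sum_t\theta(e_t)+J(X_{\rm exit})\Big]-J(o),\qquad \beta:=\hat{\mathbb E}^\sigma_o\Big[\sum_tb(e_t)+B\rho(X_{\rm exit})\Big]+B\rho(o).$$

The sums run over the epochs that the subproblem covers, and $b=|\nabla u|+B^2w$ at every level.

Terms carrying a factor of $\delta$ are negligible. To see this, suppose that $|u|$ and $\rho$ are bounded by some $K\ge8T\eta$. Then $M\le3K$, and (7) gives $|u'|\le\sqrt{20}\,K$ and $\rho'\le7T\eta+\eta+K$. Both are at most $5K$, so $K=8T\eta\,5^d$ is a bound in every subproblem. It follows that $b\le2B^2K$. Since $1/\delta\ge1024^dn^{10}$ and $B\le T\le n$,

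$$\delta\Big(T\sum_eb(e)+B\sum_y\rho(y)\Big)\le24\cdot5^d\,\delta\,nT^2B^2\eta\le\eta/T\le\beta. \tag{14}$$

Now consider a subproblem of level at least 1. Let $t_0<t_1<\dots<t_j$, with $j\le B$, be the epoch of $o$, the first epochs of the later subwindows, and the exit time. Let $Z_i$ be the node visited at time $t_i$, and abbreviate $\hat{\mathbb E}^\sigma_o$ to $\hat{\mathbb E}$. The proof of Proposition 3 rests on two lemmas.

**Lemma 1** The reference flows, which do not depend on $\sigma$, satisfy:

(a) $\hat{\mathbb E}\big[\langle\mu_{Z_i},b\rangle+B\langle q_{Z_i},\rho\rangle\big]\le3L\beta$ for $i=0,\dots,j$;

(b) $\sum_{i=1}^jB\,\hat{\mathbb E}\big\langle(q_{Z_i}-2q_{Z_{i-1}}-\delta)_+,\rho\big\rangle\le3L\beta$;

(c) $\hat{\mathbb E}\sum_t|\nabla\bar u(e_t)|\le4L^2\beta$.

*Proof.* Write $\ell_g(e):=\langle g,\nabla u(e)\rangle-Lb(e)$ and $\zeta:=\delta\sum_eb(e)$. By (14), $T\zeta\le\beta$. The function $\psi$ is concave, with $\psi(0)=0$, $\psi(p)\le-p$, and $\psi(1)\ge-2L$. At an exit node, $h_y=B\rho(y)\psi(1)$. For a standard normal variable $Z$ and $L\ge4$,

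$$\mathbb E(Z-L+1)_+\le\delta,\qquad \mathbb E(Z-L)_+^2\le\delta^2. \tag{15}$$

*Step 1: an upper bound on $h_x$.* Since $\mu_x^g(e)\le1$ and $\psi(p)\le-p$,

$$h_x(g)+\langle\mu^g_x,b\rangle+B\langle q^g_x,\rho\rangle\le\sum_e\big(\langle g,\nabla u(e)\rangle-(L-1)b(e)\big)_+.$$

Taking expectations and using $|\nabla u|\le b$ and (15) gives

$$\mathbb E_gh_x+\langle\mu_x,b\rangle+B\langle q_x,\rho\rangle\le\zeta. \tag{16}$$

*Step 2: a dynamic programming inequality.* For $e=(x,a)$, define

$$\Delta_e(g):=h_x(g)-\ell_g(e)-\hat P_eh(g).$$

Fix $g$. Start any selection at $x$, follow it until a fixed later time, and then switch to the flow $\mu^g_X$ from the node $X$ that has been reached. This produces a flow in $\mathcal F_x$. Let $\mathbb E'$ denote expectation over the first part of the trajectory. The first-order optimality condition for (6), in the direction of this flow, gives

$$h_x(g)\ge\mathbb E'\Big[\sum_t\ell_g(e_t)+\langle\mu^g_X,\ell_g\rangle+\Psi(q^g_x)+\langle\Psi'(q^g_x),q^g_X-q^g_x\rangle\Big],$$

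where $\Psi'$ is the gradient of $\Psi$. For $p,p'\ge0$,

$$\psi(p')+\psi'(p')(p-p')-\psi(p)=(p+\delta)\ln\frac{p+\delta}{p'+\delta}-(p-p')\ge(p-2p'-\delta)_+.$$

The inequality holds because $z\ln z-z+1\ge(z-2)_+$ for $z>0$. Recall that $h_X(g)=\langle\mu^g_X,\ell_g\rangle+\Psi(q^g_X)$. The last two displays therefore yield

$$\mathbb E'\sum_t\Delta_{e_t}(g)=h_x(g)-\mathbb E'\Big[\sum_t\ell_g(e_t)+h_X(g)\Big]\ge B\,\mathbb E'\big\langle(q^g_X-2q^g_x-\delta)_+,\rho\big\rangle. \tag{17}$$

Applying (17) to a single step shows that $\Delta_e(g)\ge0$ for all $e$ and $g$.

*Step 3: parts (a) and (b).* Sum $\Delta$ along $\sigma$ from $x$ to the exit and average over $g$. Since $\mathbb E_g\ell_g=-Lb$,

$$0\le\hat{\mathbb E}^\sigma_x\sum_t\mathbb E_g\Delta_{e_t}\le\mathbb E_gh_x+2L\,\hat{\mathbb E}^\sigma_x\Big[\sum_tb(e_t)+B\rho(X_{\rm exit})\Big]. \tag{18}$$

Combine (16) and (18), and average over $x=Z_i$. This bounds the left side of (a) by $\zeta+2L\beta\le3L\beta$. At $x=o$, the same inequalities give

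$$\hat{\mathbb E}\sum_t\mathbb E_g\Delta_{e_t}\le3L\beta. \tag{19}$$

Next, apply (17) to $\sigma$ between $t_{i-1}$ and $t_i$, sum over $i$, and average over $g$. Jensen's inequality for the positive part and (19) prove (b).

*Step 4: part (c).* The function $h_x$ is convex and Lipschitz in $g$. Almost everywhere, its gradient is $\sum_e\mu^g_x(e)\nabla u(e)$. By (4), the mean of this gradient is $\bar u(x)-u(x)$. The mean gradient of $\Delta_e$ is consequently

$$\bar u(x)-u(x)-\nabla u(e)-\hat P_e(\bar u-u)=-\nabla\bar u(e).$$

The gradient of $\Delta_e$ is a combination of the vectors $\nabla u(e')$ whose coefficients are the difference of two flows. These coefficients lie in $[-1,1]$, so the gradient has norm at most $\sum_{e'}b(e')$. The Gaussian Poincaré inequality bounds the variance of a function by the mean squared norm of its gradient. It gives

$$(\mathbb E_g\Delta_e^2)^{1/2}\le\mathbb E_g\Delta_e+\sum_{e'}b(e').$$

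Let $\nu$ be a unit vector and set $Z:=\langle\nu,g\rangle$. Gaussian integration by parts, the nonnegativity of $\Delta_e$, the Cauchy–Schwarz inequality, and (15) give

$$-\langle\nu,\nabla\bar u(e)\rangle=\mathbb E_g[Z\Delta_e]\le L\,\mathbb E_g\Delta_e+\mathbb E_g[(Z-L)_+\Delta_e]\le(L+1)\mathbb E_g\Delta_e+\zeta.$$

Maximize over $\nu$, sum along $\sigma$, and apply (19). The left side of (c) is at most $3L(L+1)\beta+T\zeta\le4L^2\beta$. □

Let $G_i$ and $\beta_i$ be the gain and budget of the child in the $i$th subwindow whose origin is $Z_{i-1}$.

**Lemma 2** The children satisfy $\sum_{i=1}^j\hat{\mathbb E}\beta_i\le14L^2(\beta+B^2\tau_W)$. If the check of $\mu_o$ does not reject, then also $\sum_{i=1}^j\hat{\mathbb E}|G_i|\ge|G|-L^2(\beta+B^2\tau_W)$.

*Proof.* By (7) and the Markov property, $\sum_i\hat{\mathbb E}\beta_i$ is at most the sum of five contributions.

1. The terms $\sqrt2|\nabla\bar u|$ contribute at most $6L^2\beta$, by Lemma 1(c).
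2. Within a child, $\tilde u$ vanishes off the boundary and has norm at most $M$. The sum of $|\nabla\tilde u|$ along a trajectory is thus at most $2M$. By Lemma 1(a) and (14), the expected values of $M$ over the $j\le B$ children sum to at most $6L\beta+\beta$. The terms $\sqrt2|\nabla\tilde u|$ contribute at most $20L\beta$.
3. The terms $B^2w$ contribute at most $\beta$.
4. The term $B(\langle\mu_z,w\rangle+\tau_W)$ appears at both ends of each child. Since $B^2w\le b$, Lemma 1(a) bounds the total by $6L\beta+2B^2\tau_W$.
5. The term $B\langle(q_z-p)_+,\rho\rangle$ vanishes at each child's origin. At the exits it contributes at most $3L\beta$, by Lemma 1(b).

The total is $(6L^2+29L+1)\beta+2B^2\tau_W$. Since $L\ge4$, this proves the first claim.

At the parent's exit nodes, $\bar J=J$. The gains therefore telescope:

$$\sum_i\hat{\mathbb E}G_i=G-(\bar J(o)-J(o)).$$

If the check does not reject, then (5) and Lemma 1(a) with $i=0$ give

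$$|\bar J(o)-J(o)|\le3L\beta+\beta+\tau_W\le L^2(\beta+B^2\tau_W).$$

This proves the second claim. □

*Proof of Proposition 3.* Take $\sigma$ from Proposition 1(c), and let $\Lambda_k:=3(16L^2)^k$. Say that a subproblem *signals* if it or one of its descendants rejects or violates (8). The following claim is proved by induction on $k$.

*Consider a subproblem with window $W$ of level $k$. Condition on $N_W$ and on the allocations and observations of the ancestors of $W$, which determine the subproblem. If*

$$|G|\ge\Lambda_k(\beta+B^2\tau_W), \tag{20}$$

*then it signals with conditional probability at least $1/2$.*

For $k=0$, suppose that the flow of the action $\sigma(o)$ satisfies both (5) and (8). Then $|G|\le\beta+2\tau_W$, which contradicts (20). The subproblem therefore always signals.

For $k\ge1$, condition also on the observations of $W$. If the check of $\mu_o$ rejects, there is nothing to prove. Otherwise, Lemma 2 and (20) give

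$$\sum_i\hat{\mathbb E}\big[|G_i|-\Lambda_{k-1}\beta_i\big]\ge(\Lambda_k-14L^2\Lambda_{k-1}-L^2)(\beta+B^2\tau_W)\ge8\Lambda_{k-1}B^2\tau_W.$$

In the $i$th subwindow, choose the child that maximizes $|G_i|-\Lambda_{k-1}\beta_i$, and write the maximum as $s_i\Lambda_{k-1}B^2\tau_W$. Then $\sum_is_i\ge8$. By (7), these children and the numbers $s_i$ do not depend on the allocations or observations of the subwindows.

Let $K_i$ be the factor by which the $i$th subwindow multiplies the number of replications. Its value of $\tau$ is $\tau_W/K_i$, so the chosen child satisfies (20) whenever $K_is_i\ge1$.

If some $s_i\ge1$, the induction hypothesis proves the claim immediately. Otherwise, the numbers $s_i$ that lie in $[1/B,1)$ sum to at least 7. For each of them, $\mathbb P(K_is_i\ge1)\ge s_i$, so the chosen child signals with probability at least $s_i/2$. Distinct subwindows use independent allocations and observations. The probability that none of these children signals is at most $\exp(-7/2)<1/2$. This proves the claim.

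Finally, consider the initial subproblem whose origin is the node in Proposition 1(c). It has $|G|\ge\varepsilon/2$ and

$$\beta+B^2\tau_W\le20B^2\eta+B\eta+B^2\eta\le22B^2\eta.$$

Since $\varepsilon=50B^2\Lambda_d\,\eta$, it satisfies (20). □

### A.4 The Main Result

*Proof of Theorem 1.* Under $H_0$, Propositions 1 and 2 bound the probability of rejection by $\alpha/2$.

Under $H_1$, the rounds are independent given the preliminary stage. When the conclusions of Proposition 1 hold, Proposition 3 shows that the probability that all rounds are accurate and none rejects is at most $\alpha/4$. Adding the failure probabilities in Propositions 1 and 2 bounds the probability of acceptance by $3\alpha/4$.

The preliminary stage makes at most $n(N_0+3N')$ calls. Each multiplier in the allocation has mean at most $2+\ln B\le L/2$, and the windows of each level partition the horizon. The expected cost of a round is therefore at most

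$$nN_0\sum_{k=0}^d(L/2)^k\le nN_0L^d.$$

There are at most $L$ rounds, and $N_0\le2LT^2\Lambda^2/\varepsilon^2$. Since $L^{d+2}\le\Lambda^2$, the total expected cost is $O(nT^2\Lambda^4/\varepsilon^2)$.

For the stated choice of $d$, $\ln L=O(\lambda)$. Because $B\le2T^{1/d}$,

$$\ln\Lambda\le\frac{2\ln T}{d}+O(d\lambda)=O(\sqrt{\lambda\ln T}+\lambda).$$

This is $o(\ln T)$ when $\ln(SA/\alpha)=T^{o(1)}$. □

*Proof of Corollary 1.* The screening step makes $nN_0$ calls. By (9), with probability at least $1-\alpha$, every pair has $|\tilde D-D|\le2\eta\le\varepsilon/2$. On this event, excluded pairs have $|D|>\varepsilon$ and retained pairs have $|D|\le2\varepsilon$. This proves (a), and it shows that the condition in (c) implies $H_0$. Theorem 1, applied conditionally on the sets, gives (c) and the first statement of (b), except with further probability at most $\alpha$.

For the second statement of (b), let $V^\pi+f$ be the value of the best selection, so that $0\le f\le\varepsilon$. An excluded pair $e=(x,a)$ with $\tilde D(e)<0$ has $D(e)<-\varepsilon$. Hence $D(e)+P_ef<0\le f(x)$. It follows that $V^\pi+f$ satisfies the optimality equations of the unrestricted model. □

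### A.5 The Lower Bounds

*Proof of Theorem 2.* Both constructions have absorbing states called *good* and *bad*. The other states are *ordinary*. There are no rewards in the first $H:=\lfloor T/2\rfloor$ epochs. In the remaining $T':=T-H\ge T/2$ epochs, the state does not change. The reward per epoch is then 1 in the good state, 0 in the bad state, and $1/2$ in an ordinary state.

(a) In the null model, each of the $(S-2)AH$ ordinary pairs in the first $H$ epochs leads to the good or bad state with equal probability. Thus $D=0$ everywhere.

For one such pair $e$, form an alternative by raising its probability of the good state to $1/2+4\varepsilon/T$. Its value now exceeds that of every other action at the same node by at least $2\varepsilon$. Hence $H_1$ holds, whether or not $e$ belongs to the control. The Kullback–Leibler divergence of one call at $e$, from the null model to the alternative, is at most $64\varepsilon^2/T^2$.

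Let $N_e$ be the number of calls at $e$. The divergence between the complete records of the test equals $\mathbb E_0N_e$ times the divergence of one call. It is at least the divergence between the test's decisions (Kaufmann et al. 2016, Lemma 1). Therefore,

$$\mathbb E_0N_e\cdot\frac{64\varepsilon^2}{T^2}\ge(1-2\alpha)\ln\frac{1-\alpha}{\alpha}\ge\frac14\ln\frac1\alpha.$$

Summing over $e$ proves (a).

(b) The proof hides a path and uses a second-moment bound, in the manner of Arias-Castro et al. (2008). Let $k:=\lfloor\log_2T\rfloor$ and $j:=\lfloor H/(k+1)\rfloor$. Divide the first $j(k+1)$ epochs into $j$ blocks of equal length.

During the first $k$ epochs of a block, the actions descend a binary tree of ordinary states. The first action moves left and all others move right. Since $2^k\le S-2$, there are enough states at each epoch. In the last epoch of the block, every action at a leaf leads to the good and bad states with probability $p:=1/(4j)$ each, and otherwise returns to the root. All remaining ordinary pairs in the first $H$ epochs lead to the root. Every ordinary node in these epochs has value $T'/2$ under every policy, so $D=0$ everywhere.

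To form a random alternative, choose one leaf uniformly and independently in each block. For the first action at that leaf, change the two probabilities to $p+\gamma$ and $p-\gamma$, where $\gamma:=10\varepsilon/(jT)\le p$. A selection that uses all of these pairs reaches each block with probability at least $1/2$. It gains at least $j\gamma T'/2>2\varepsilon$ over the selection that always uses the second action. Every such alternative therefore satisfies $H_1$.

For one call at a modified pair, the likelihood ratio has second moment $1+2\gamma^2/p=1+800\varepsilon^2/(jT^2)$ under the null model. The likelihood ratio $\mathcal L$ of the random alternative consequently satisfies

$$\mathbb E_0\mathcal L^2=\left(1+\frac{(1+2\gamma^2/p)^N-1}{2^k}\right)^{j}\le\exp\!\Big(\exp\big(800N\varepsilon^2/(jT^2)\big)-1\Big),$$

where the inequality uses $j\le2^k$.

If $N\le jT^2/(3200\varepsilon^2)$, the right side is less than 2. The total variation distance is then at most $\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}<1/2$. An $\alpha$-correct test requires a distance of at least $1-2\alpha\ge1/2$. Hence $N>jT^2/(3200\varepsilon^2)$. Since $j$ is of order $T/\ln T$ and there are $SAT$ pairs, part (b) follows. □
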